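# The Minimax Regret of Online Markov Decision Processes without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for Markov decision processes (MDPs) with adversarial losses require every policy to mix quickly. Without mixing, regret of order $\sqrt T$ is known to be attainable under mild conditions, but the published upper and lower bounds differ by polynomial factors in the other parameters. We determine the minimax regret for known transitions and full-information feedback. Consider $S$ states and recovery time $H$, the largest extra loss that starting in the wrong state can cause. The minimax regret against stationary policies is
$$\tilde\Theta\big(\sqrt{ST}+S^{1/4}\sqrt{HT}\big).$$
The fourth root appears because a slowly moving chain with $S$ states can distinguish about $\sqrt S$ stretches of time. The upper bound rests on a decomposition of the marginals of an arbitrary finite Markov chain into generalized arithmetic progressions. For every fixed $\varepsilon>0$, our policy runs in polynomial time and loses only a factor $S^\varepsilon$ in the first term. Running time $(SAT)^{O(\log\log S)}$, where $A$ is the number of actions, removes this factor. For deterministic communicating MDPs and deterministic comparators, we show that the minimax regret is $\tilde\Theta(S\sqrt T)$ and attain it in polynomial time.

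## 1 Introduction

### 1.1 Motivation

In an online MDP, a learner controls a finite system for $T$ epochs without resets, while an adversary chooses the losses. The learner is compared with the best stationary policy in hindsight. Even-Dar, Kakade and Mansour (2009) introduced the problem under the assumption that every policy forgets its initial state quickly. Each policy is then summarized by its stationary distribution, and the problem is close to online linear optimization.

The assumption fails as soon as a policy can follow a fixed route or remain in one part of the system. The state distribution of such a policy may oscillate forever, or drift throughout the horizon. The policy then carries a clock, which lets it exploit time-varying losses. The regret depends on how good this clock can be.

Chandrasekaran and Tewari (2023) showed that $\sqrt T$ regret survives without mixing. For MDPs of diameter $D$ that have a state in which the learner can wait, they gave an exponential-time algorithm with regret $\tilde O(D^2\sqrt{ST})$. For deterministic MDPs they gave an efficient algorithm with regret $\tilde O(S^4\sqrt T)$. Their lower bound is $\Omega(\sqrt{ST\log A})$. These results leave open how the regret depends on the size of the system and on the cost of moving within it.

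### 1.2 Novelty and Contribution

**Formulation.** We measure the cost of moving by the *recovery time* $H$, the largest span of an optimal value function under time-varying losses. It is finite in every communicating MDP. It is at most $\tau+1$ under uniform mixing with mixing time $\tau$, and it is $O(D\min\{D,S\})$ when there is a waiting state. The diameter cannot replace it in general, since an MDP of diameter one can force linear regret.

**Algorithm.** Our policy has two components.

- It represents occupancy probabilities as signed combinations of *combs*, which are sums of at most $r$ arithmetic progressions of epochs. Each state uses its own combs.
- It runs mirror descent on the coefficients and steers the system toward the resulting target. A second-order correction in the update pays for the steering.

**Analysis.** We prove the following results.

- The regret of the policy is $\tilde O(S^{1/4}\sqrt{HT}+S^{1/2+2^{-r}}\sqrt T)$, and its running time is $(SAT)^{O(r)}$.
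- Every learner has worst-case regret $\Omega(\sqrt{ST}+S^{1/4}\sqrt{HT})$. The bounds match up to logarithms when $r\approx\log\log S$. A constant $r$ suffices when $H\ge S^{1/2+\varepsilon}$, and $r=2$ suffices when $H\ge S$.
- For the two classes studied by Chandrasekaran and Tewari (2023), we obtain the bounds below. Logarithmic factors are omitted.

| Class | Earlier upper bound | Earlier lower bound | New upper bound | New lower bound |
|---|---|---|---|---|
| Waiting state | $D^2\sqrt{ST}$ | $\sqrt{ST}$ | $\sqrt{ST}+S^{1/4}\sqrt{D\min\{D,S\}T}$ | $\sqrt{ST}+S^{1/4}\sqrt{DT}$ |
| Deterministic | $S^4\sqrt T$ | $\sqrt{ST}$ | $S\sqrt T$ | $S\sqrt T$ |

### 1.3 Literature Review

Under uniform mixing, Even-Dar et al. (2009) obtain regret $O(\tau^2\sqrt{T\log A})$. Dick et al. (2014), Neu et al. (2014) and Zhao et al. (2022) develop this setting further, including bandit feedback and changing comparators. In episodic MDPs, resets take the place of mixing, and sharp rates are available (Zimin and Neu 2013; Li and Tsuchiya 2026).

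Without mixing or resets, Arora et al. (2012) and Dekel and Hazan (2013) treat deterministic transitions by enumerating cycle lengths. Dekel et al. (2014) show that bandit feedback raises the regret to order $T^{2/3}$. The closest work is Chandrasekaran and Tewari (2023), whose learner also selects a comparator and then catches up with it. Dai et al. (2022) extend that approach to bandit feedback, using either exponential time or a planning oracle.

Several of our tools have precedents. Chen, Wang and Wang (2020) give each arm of a periodic bandit its own period and one parameter per phase, which avoids a common period. Our combs of rank one play this role for states. Bounding the effect of a shift by an entropy increment is classical for random walks (Kaimanovich and Vershik 1983; Benjamini et al. 2015). Building progressions from approximate periods is common in additive combinatorics (Croot and Sisask 2010). The correction term in our update follows Steinhardt and Liang (2014) and Chen, Luo and Wei (2021).

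Our lower bound combines a standard blocking argument for switching costs (see Altschuler and Talwar 2018) with an Erlang clock. Aldous and Shepp (1987) show that this clock has the least variable passage time among continuous-time chains of a given size.

**Paper Outline.** Section 2 defines the problem and Section 3 describes the policy. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Proofs are in Appendix B. Appendix C treats special classes of MDPs.

## 2 Problem Formulation

An MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, a transition kernel $P$ and an initial state $s_0$. The learner knows all of these and the horizon $T\ge2$. At epoch $t=0,\dots,T-1$, it observes $s_t$, chooses $a_t$, pays $\ell_t(s_t,a_t)$ and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.

**Assumption 1.** The functions $\ell_t:\mathcal S\times\mathcal A\to[0,1]$ are fixed in advance. All of $\ell_t$ is revealed after $a_t$ is chosen.

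For a stationary, possibly randomized policy $\pi$, let $x^\pi_t(s,a)$ be the probability that $\pi$, started at $s_0$, uses $(s,a)$ at epoch $t$. The regret is
$$R_T=\mathsf E\sum_{t<T}\ell_t(s_t,a_t)-\min_\pi\sum_{t<T}\langle\ell_t,x_t^\pi\rangle .$$

Let $\mathcal S_t$ be the set of states that some policy, stationary or not, occupies with positive probability at epoch $t$. For a finite sequence $f$ of loss functions with values in $[0,1]$, let $V^f(s)$ be the smallest expected total loss from $s$ when $f$ is known. The **recovery time** is
$$\sup_{t\ge0}\ \sup_f\ \max_{s,s'\in\mathcal S_t}\big(V^f(s)-V^f(s')\big).$$

**Assumption 2.** The learner knows an integer $H\ge1$ that bounds the recovery time.

The following criterion is often convenient.

**Lemma 1.** Suppose that for all $t$, $s\in\mathcal S_t$ and $s'\in\mathcal S_{t+n}$, some policy started at $s$ is at $s'$ after exactly $n$ steps with probability at least $\alpha$. Then the recovery time is at most $n/\alpha$.

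Throughout, $L=\log(2SAT)$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. A tilde also hides powers of $L$.

## 3 The Proposed Learning Policy

We divide the horizon into blocks $I_0,I_1,\dots$ of length $B=4H$. If $B>T$, our bounds are trivial. Otherwise we pad with zero losses so that $B$ divides $T$, which at most doubles $T$.

### 3.1 Flows and Combs

A *flow* on an interval $I$ is a sequence of distributions $x_t$ on $\mathcal S_t\times\mathcal A$, $t\in I$, whose state marginals $\bar x_t$ satisfy
$$\bar x_{t+1}=\sum_{s,a}x_t(s,a)P(\cdot\mid s,a).$$
Every policy generates a flow. Conversely, a flow is generated from its initial marginal by the Markov policy $x_t(s,a)/\bar x_t(s)$, defined arbitrarily where $\bar x_t(s)=0$. For an array $x$ indexed by epochs, states and actions, put
$$\|x\|_I=\sum_{t\in I}\|x_t\|_1,\qquad \|x\|_{\rm bl}=\Big(\sum_b\|x\|_{I_b}^2\Big)^{1/2}.$$

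A *comb of rank at most $r$* is a set
$$C=\{j_1q_1+\dots+j_rq_r:\ 0\le j_i<J_i\},$$
where the $q_i$ and $J_i$ are positive integers. Let $\gamma=1-1/T$, so that $1\le\gamma^{-t}\le e$ for $0\le t<T$.

Take a comb $C\subseteq[0,2T]$ of rank at most $r$, an offset $0\le t_0<T$ and a pair $(s,a)$. Form the array that equals $\gamma^{-t}$ at $(t,s,a)$ for $t\in(t_0+C)\cap[0,T)$ and is zero elsewhere. Rescale it so that $\|\cdot\|_{\rm bl}=1$. These arrays and their negatives form the dictionary $\mathcal D=\{\phi_1,\dots,\phi_N\}$, where $N\le2SAT(2T+1)^{2r}$. Define
$$x(c)=\sum_jc_j\phi_j,\qquad \|x\|_{\mathcal D}=\min\{\|c\|_1:\ c\ge0,\ x(c)=x\}.$$
The comb $\{0\}$ gives the coordinate vectors, so every flow on $[0,T)$ has $\|x\|_{\mathcal D}\le T$.

### 3.2 Choosing and Tracking a Target

Let $\mathcal K$ be the polytope of all $c\in[1/N,T+1]^N$ for which $x(c)$ is a flow on $[0,T)$. Write
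$$\mathrm{KL}(c\|c')=\sum_j\Big(c_j\log\frac{c_j}{c'_j}-c_j+c'_j\Big),\qquad z_{b,j}=\frac{\|\phi_j\|_{I_b}+4\|\phi_j\|_{I_{b+1}}}{10}.$$
Norms over blocks beyond the horizon are zero.

**Algorithm 1: mirror descent over combs with tracking**

Let $c^0$ minimize $\mathrm{KL}(c\|\mathbf 1/N)$ over $\mathcal K$, and let $w_0$ be the point mass at $s_0$. For each block $b=0,1,\dots$:

1. Set the target $x^b=x(c^b)$.
2. Let $t'$ be the last epoch of $I_b$. Among flows $y$ on $I_b$ with initial marginal $w_b$, let $y^b$ minimize
$$\|y-x^b\|_{I_b}+2B\|y_{t'}-x^b_{t'}\|_1 .$$
3. Play the Markov policy of $y^b$ during $I_b$. Set $w_{b+1}=\sum_{s,a}y^b_{t'}(s,a)P(\cdot\mid s,a)$.
4. Compute $g_{b,j}=\sum_{t\in I_b}\langle\ell_t,(\phi_j)_t\rangle$ and update
$$c^{b+1}=\arg\min_{c\in\mathcal K}\ \sum_j\Big(\frac{g_{b,j}}{10}+z_{b,j}^2\Big)c_j+\mathrm{KL}(c\|c^b).$$

These computations do not depend on the realized states. Hence $w_b$ is the law of the learner's state at the start of $I_b$, and $y^b$ is its true flow in that block.

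Step 2 is a linear program. The objective in Step 4 is smooth and strongly convex on $\mathcal K$, with parameters polynomial in $N$ and $T$. The running time is therefore $(SAT)^{O(r)}$. We analyze exact minimizers; sufficiently small inverse-polynomial errors add $O(1)$ to the regret.

## 4 Upper Bound for the Regret

**Theorem 1.** Let $2\le r\le r^*:=2+\lceil\log_2\log_2(2S)\rceil$. Under Assumptions 1 and 2, Algorithm 1 satisfies
$$R_T=O\Big(rL^4\big(S^{1/4}\sqrt{HT}+S^{1/2+2^{-r}}\sqrt T\big)\Big).$$
In particular, $r=r^*$ gives $R_T=\tilde O(\sqrt{ST}+S^{1/4}\sqrt{HT})$.

Treating the $A^S$ deterministic policies as experts with switching cost $H$ would suggest the rate $\sqrt{SHT}$. Theorem 1 shows that this overestimates the difficulty by a factor of up to $S^{1/4}$.

The proof has two parts. Section 4.1 bounds the dictionary norm of every comparator. Section 4.2 bounds the regret by that norm.

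### 4.1 Represent a Stationary Policy by Combs

Fix a stationary policy $\pi$. Let $Q$ be the transition matrix of its state chain $(X_t)$, with $X_0=s_0$. Let $G$ be an independent time with $\mathsf P(G=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Discard the states that the chain never visits, and define
$$m(s)=\mathsf P(X_G=s),\qquad\rho_s(t)=\mathsf P(G=t\mid X_G=s).$$
We call $\rho_s$ the *profile* of $s$ and regard it as a distribution on $\mathbb Z$. By Bayes' rule,
$$x^\pi_t(s,a)=T\,m(s)\,\pi(a\mid s)\,\gamma^{-t}\rho_s(t).\tag{1}$$

Let $(\theta_u\rho)(t)=\rho(t-u)$. The *cost of shifting* the profile of $s$ by $u$ is $\Psi_s(u)=\|\theta_u\rho_s-\rho_s\|_1$. This function is symmetric and subadditive. We look for a widely spread comb all of whose elements have small cost.

The first lemma says that profiles change slowly along a trajectory once elapsed time is subtracted. Let $(Y_t)$ be the chain with matrix $Q$ and $Y_0\sim m$, and put $Z_t=\theta_{-t}\rho_{Y_t}$.

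**Lemma 2.** For $0\le t<t'<T$,
$$\mathsf E\|Z_t-Z_{t'}\|_1^2\le2e\log(eT)\,\frac{t'-t}{T}.$$

When a trajectory revisits a state, the elapsed time is therefore typically a cheap shift. With only $S$ states, there are many such visits.

**Lemma 3.** For each integer $1\le n\le T$ there are numbers $\kappa_s\ge0$ with $\sum_sm(s)\kappa_s\le18\log(eT)/\sqrt T$ and the following property. For each state $s$, there are a state $s'$ and a set $\mathcal X\subseteq\{0,\dots,n-1\}$ with $|\mathcal X|\ge n/(2S)$ such that
$$\Psi_{s'}(t-t')\le\kappa_s\sqrt{|t-t'|}\quad(t,t'\in\mathcal X),\qquad\Psi_s(u)\le\Psi_{s'}(u)+\kappa_s\sqrt n\quad(u\in\mathbb Z).$$

The next step is deterministic. Set
$$\Gamma=12\big(B\sqrt S+S^{1+2^{1-r}}\big).$$

**Lemma 4.** Let $\Psi:\mathbb Z\to[0,\infty)$ be subadditive with $\Psi(0)=0$. Let $\mathcal X\subseteq\{0,\dots,n-1\}$ satisfy $|\mathcal X|\ge n/(2S)$, and suppose that $\Psi(t-t')\le\kappa\sqrt{|t-t'|}$ for all $t,t'\in\mathcal X$. Then there is a comb $C\subseteq[0,2n]$ of rank at most $r$ such that:

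1. $\Psi(u)\le\kappa(\log_2n+r)\sqrt n$ for every $u\in C$;
2. any $B$ consecutive integers contain at most a fraction $\Gamma/n$ of $C$.

The two terms of $\Gamma$ come from two cases. If two elements of $\mathcal X$ are within distance $B$, a comb of rank two gives the term $B\sqrt S$. Otherwise we construct a comb almost as large as $\mathcal X$ with at most one point per block.

Applying Lemmas 3 and 4 at every dyadic scale gives the structural result. It makes no assumption on the chain.

**Theorem 2.** For $2\le r\le r^*$, every stationary policy satisfies $\|x^\pi\|_{\mathcal D}=O(L^3\sqrt{\Gamma T})$.

### 4.2 Bound the Regret by the Dictionary Norm

By duality, a small recovery time allows the learner to approach any flow.

**Lemma 5.** Let $x$ be a flow on an interval $I$ that starts at $t$ and has at least $2H$ epochs. Let $w$ be a distribution on $\mathcal S_t$, and put $\eta=\|w-\bar x_t\|_1$. There is a flow $y$ on $I$ with initial marginal $w$ such that $\|y-x\|_I\le H\eta$ and, at the last epoch $t'$ of $I$, $\|y_{t'}-x_{t'}\|_1\le\eta/2$.

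Let $\delta_b=\|x^b-x^{b-1}\|_{I_b}$ be the movement of the target, with $x^{-1}=x^0$. Movement controls the tracking error.

**Lemma 6.** $\sum_b\|y^b-x^b\|_{I_b}\le4\sum_b\delta_b$.

The update controls the movement together with the loss of the targets.

**Lemma 7.** For every flow $x$ on $[0,T)$,
$$\sum_b\sum_{t\in I_b}\langle\ell_t,x^b_t-x_t\rangle+4\sum_b\delta_b\le10\big(\|x\|_{\mathcal D}+1\big)\log\big(2N(T+1)\big).$$
This holds for any dictionary that is closed under negation, contains the coordinate vectors and has $\|\phi_j\|_{\rm bl}=1$ for all $j$.

*Proof of Theorem 1.* The learner's expected loss is $\sum_b\sum_{t\in I_b}\langle\ell_t,y^b_t\rangle$. Lemmas 6 and 7 give
$$R_T\le10\big(\sup_\pi\|x^\pi\|_{\mathcal D}+1\big)\log\big(2N(T+1)\big).\tag{2}$$
The logarithm is $O(rL)$. Theorem 2 with $B=4H$ gives the first claim. The second follows from $S^{2^{-r^*}}\le2$. ∎

## 5 Lower Bound for the Regret

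Each term of Theorem 1 corresponds to a kind of clock. A deterministic cycle distinguishes $S$ phases, each lasting one epoch. The first lemma adapts the cycle construction of Chandrasekaran and Tewari (2023), adding actions that connect all states quickly. A *waiting state* is a state with an action that surely remains there.

**Lemma 8.** For $T\ge S\ge2$, there is an MDP with $S$ states, four actions, a waiting state, and recovery time and diameter at most $\lceil\log_2S\rceil$, on which every learner has worst-case regret at least $\sqrt{ST}/4$.

A counter that advances at random distinguishes only about $\sqrt S$ stretches of time. Each stretch is long, however, so it can contain a separate learning problem with switching cost of order $H$.

**Lemma 9.** Let $S\ge128$, $H\ge2\lceil\log_2S\rceil$ and $T\ge200(S+H\sqrt S)$. There is an MDP with at most $S$ states, six actions, a waiting state, and recovery time and diameter at most $H$, on which every learner has worst-case regret $\Omega(S^{1/4}\sqrt{HT})$.

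Choosing the harder of the two instances, and duplicating actions if necessary, gives the matching bound.

**Theorem 3.** Let $A\ge6$, and let $S,H,T$ be as in Lemma 9. Over MDPs with at most $S$ states, $A$ actions and recovery time at most $H$, the minimax regret is
$$\Omega\big(\sqrt{ST}+S^{1/4}\sqrt{HT}\big).$$

Up to a constant, the condition on $T$ says only that this rate is below $T$. Both constructions use deterministic comparators.

## 6 Conclusion

For known transitions and full information, the minimax regret of online MDPs with recovery time $H$ is $\tilde\Theta(\sqrt{ST}+S^{1/4}\sqrt{HT})$. Two questions remain.

- When $H\le S^{1/2+o(1)}$, our polynomial-time guarantee loses a factor $S^\varepsilon$, and we remove it only with time $(SAT)^{O(\log\log S)}$. We do not know whether this is necessary.
- For MDPs with a waiting state, parametrized by the diameter instead of the recovery time, our bounds still differ by a factor of at most $\sqrt{\min\{D,S\}}$, up to logarithms.

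## Appendix A: Table of Notations

| Notation | Definition |
|---|---|
| $S,A,T$ | numbers of states, actions and epochs |
| $H$, $B=4H$ | bound on the recovery time, and block length |
| $\mathcal S_t$ | states that can be occupied at epoch $t$ |
| $x^\pi,\ x^b,\ y^b$ | flows of a comparator, the target and the learner |
| $r,\ \mathcal D,\ N$ | maximal rank of a comb, the dictionary and its size |
| $m(s),\ \rho_s,\ \Psi_s$ | discounted mass, profile and shift cost of state $s$ |
| $\gamma,\ L,\ \Gamma$ | $1-1/T$, $\log(2SAT)$ and $12(B\sqrt S+S^{1+2^{1-r}})$ |

## Appendix B: Proofs of Main Results

### B.1 Proofs in Section 2

**Proof of Lemma 1.** Fix $t$ and $f$, and extend $f$ by zeros. Let $V_k$ be the optimal cost-to-go after $k$ steps, restricted to $\mathcal S_{t+k}$. Aiming at a minimizer of $V_{k+n}$ gives
$$\max V_k\le n+\alpha\min V_{k+n}+(1-\alpha)\max V_{k+n}.$$
Losses are nonnegative, so $\min V_k\ge\min V_{k+n}$. Hence $\operatorname{span}V_k\le n+(1-\alpha)\operatorname{span}V_{k+n}$. Iterating gives $\operatorname{span}V_0\le n/\alpha$. ∎

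### B.2 Proofs in Section 4.1

**Proof of Lemma 2.** Put $u=t'-t$ and $\omega(s,s')=\gamma^um(s)Q^u(s,s')$. The Markov property gives
$$\sum_s\omega(s,s')\rho_s(k-u)=m(s')\rho_{s'}(k)\mathbf 1\{k\ge u\}.$$
Let $\mathrm{Ent}$ denote Shannon entropy. Expanding the relative entropy and using this identity,
$$
\begin{aligned}
\sum_{s,s'}\omega(s,s')\,\mathrm{KL}(\theta_u\rho_s\|\rho_{s'})
&=-\gamma^u\sum_sm(s)\,\mathrm{Ent}(\rho_s)+\sum_{s'}m(s')\sum_{k\ge u}\rho_{s'}(k)\log\frac1{\rho_{s'}(k)}\\
&\le(1-\gamma^u)\,\mathrm{Ent}(G\mid X_G)\le\frac uT\log(eT).
\end{aligned}
$$
The last step uses $\mathrm{Ent}(G)=\log T+(T-1)\log(1/\gamma)\le\log(eT)$.

The definition of $m$ gives $mQ^t\le\gamma^{-t}m$ entrywise. Thus the law of $(Y_t,Y_{t'})$ is at most $\gamma^{-t'}\omega\le e\omega$. Finally, $\|Z_t-Z_{t'}\|_1=\|\theta_u\rho_{Y_t}-\rho_{Y_{t'}}\|_1$, and Pinsker's inequality proves the claim. ∎

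**Proof of Lemma 3.** For $0\le t<T$ and $i\ge0$, let $t^{(i)}=2^i\lfloor t/2^i\rfloor$. Define $\Delta_i(t)=\|Z_{t^{(i)}}-Z_{t^{(i)}-2^i}\|_1$ if $t\ge2^i$, and $\Delta_i(t)=0$ otherwise. Put
$$W(t)=\Big(\sum_i2^{-i}\Delta_i(t)^2\Big)^{1/2}.$$
Then $W(0)=0$. By Lemma 2,
$$\mathsf EW(t)^2\le\frac{2e\log(eT)(1+\log_2T)}T\le\frac{9\log^2(eT)}T .$$

Given $t<t'$, let $i$ be minimal with $2^i\ge t'-t$. We have $t'^{(i)}-t^{(i)}\in\{0,2^i\}$. Also $t^{(j)}-t^{(j+1)}\in\{0,2^j\}$ for every $j$, and likewise for $t'$. The triangle and Cauchy–Schwarz inequalities, with $\sum_{j\le i}2^j<4(t'-t)$, give
$$\|Z_t-Z_{t'}\|_1\le\sum_{j\le i}\big(\Delta_j(t)+\Delta_j(t')\big)\le2\big(W(t)+W(t')\big)\sqrt{t'-t}.\tag{3}$$

Let $\bar W=(n^{-1}\sum_{t<n}W(t)^2)^{1/2}$ and $\kappa_s=6\,\mathsf E[\bar W\mid Y_0=s]$. Jensen's inequality gives $\sum_sm(s)\kappa_s\le18\log(eT)/\sqrt T$.

Fix $s$, and choose a trajectory from $s$ on which $\bar W\le\kappa_s/6$. At least $n/2$ epochs $t<n$ satisfy $W(t)\le\sqrt2\,\bar W\le\kappa_s/4$. At least $n/(2S)$ of them have the same state $s'$. Let $\mathcal X$ be the set of these epochs.

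For $t,t'\in\mathcal X$ we have $\Psi_{s'}(t-t')=\|Z_t-Z_{t'}\|_1$, so (3) gives the first inequality. Applying (3) to $0$ and any $t\in\mathcal X$ gives $\|\rho_s-\theta_{-t}\rho_{s'}\|_1\le\kappa_s\sqrt n/2$. Shifts are commuting isometries of $\ell_1$, so the second inequality follows from the triangle inequality. ∎

**Proof of Lemma 4.** If $n\le8S$, take $C=\{0\}$. Assume $n>8S$. Call a positive element of $\mathcal X-\mathcal X$ a *gap*. By subadditivity,
$$\Psi(jq)\le\kappa\sqrt n\quad\text{for every gap }q\text{ and every integer }0\le j\le\sqrt{n/q}.\tag{4}$$

*Step 1: gaps with a prescribed divisor.* For every integer $1\le v\le n/(4S)$, some gap is a multiple of $v$ and is smaller than $4Sv$. Otherwise each residue class modulo $v$ would contain fewer than $n/(4Sv)+1$ points of $\mathcal X$. This would give $|\mathcal X|<n/(4S)+v\le n/(2S)$.

*Step 2: a long progression.* Let $p=u_0$ be the smallest gap. Given $u_i$, proceed as follows.

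- If $u_i>n/(8S)$, stop. Call this outcome (a).
- Otherwise use Step 1 to choose a gap $u_{i+1}<8Su_i$ that is a multiple of $2u_i$. If $u_{i+1}>\sqrt{u_in}$, stop. Call this outcome (b). If not, continue with $u_{i+1}$.

The process stops at some $i\le\log_2n$. Put
$$\lambda=\sqrt{u_in},\qquad C_1=\{0,p,\dots,\lfloor\lambda/p\rfloor p\},$$
so that $|C_1|>\lambda/p$.

Each $u_k$ divides $u_{k+1}$. Hence every $u\in C_1$ has a mixed-radix expansion $u=\sum_{k\le i}j_ku_k$. Its digits satisfy $j_k<u_{k+1}/u_k\le\sqrt{n/u_k}$ for $k<i$, and $j_i\le\lambda/u_i=\sqrt{n/u_i}$. By (4),
$$\Psi(u)\le\kappa(\log_2n+1)\sqrt n\qquad(u\in C_1).\tag{5}$$

In outcome (a), $\lambda>n/\sqrt{8S}$. In outcome (b), put $q=u_{i+1}$. Then $\lambda<q<8Su_i=8S\lambda^2/n$, which gives
$$\lambda\sqrt{n/q}>n/\sqrt{8S}\qquad\text{and}\qquad\lambda>n/(8S).$$
Thus $\lambda>n/(8S)$ in both outcomes.

*Step 3: the case $p\le B$.* In outcome (a), take $C=C_1$. In outcome (b), take
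$$C=C_1+\{0,q,\dots,\lfloor\sqrt{n/q}\rfloor q\}.$$
These sums are distinct because $q>\lambda$. In both outcomes, $C\subseteq[0,2n]$ consists of multiples of $p$, and $|C|>n/(p\sqrt{8S})$.

Any $B$ consecutive integers contain at most $2B/p$ multiples of $p$. This is a fraction at most $2B\sqrt{8S}/n\le\Gamma/n$ of $C$. Property 1 follows from (4) and (5).

*Step 4: the case $p>B$.* We construct combs $C_k$ of rank at most $k$ and integers $E_k\le2n$ such that:

- (i) $C_k\subseteq[0,E_k-p]$, and distinct elements of $C_k$ differ by at least $p$;
- (ii) any $E_k$ consecutive integers contain at most $|C_k|$ points of $\mathcal X$.

Both hold for $C_1$ and $E_1=p|C_1|$, because $p$ is the smallest gap. Moreover, $E_1>\lambda>n/(8S)$.

Suppose that $k<r$ and some gap is at least $E_k$. Let $q$ now denote the smallest such gap, and set
$$J=\lfloor\sqrt{n/q}\rfloor+1,\qquad C_{k+1}=C_k+\{0,q,\dots,(J-1)q\},\qquad E_{k+1}=Jq.$$
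Since $q\ge E_k$, property (i) persists and $|C_{k+1}|=J|C_k|$.

Points of $\mathcal X$ among $q$ consecutive integers differ by less than $q$. By the choice of $q$, they differ by less than $E_k$, so there are at most $|C_k|$ of them. This proves (ii) for $k+1$. We also have
$$\sqrt{E_kn}\le\sqrt{qn}<E_{k+1}\le\sqrt{qn}+q\le2n.$$

Let $C$ be the last comb constructed. If the construction stops before $k=r$, then no gap is at least $E_k$, and (ii) gives $|\mathcal X|\le|C|$. Otherwise the last display gives $n/E_r<(8S)^{2^{1-r}}$, and (ii) gives
$$|\mathcal X|\le\lceil n/E_r\rceil\,|C|\le2(8S)^{2^{1-r}}|C|.$$
In either case, since $r\ge2$, we obtain $1/|C|\le12S^{1+2^{1-r}}/n$. By (i), any $B$ consecutive integers contain at most one element of $C$, which proves property 2. Property 1 follows from (5) and at most $r-1$ applications of (4). ∎

**Proof of Theorem 2.** Let $K=\lfloor\log_2T\rfloor$. For each state $s$ and each $0\le k\le K$, apply Lemma 3 with $n=2^k$, and then apply Lemma 4 to $\Psi_{s'}$. Let $\nu_{s,k}$ be the uniform distribution on the resulting comb. For $k=0$ we take the point mass at zero.

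Put $h_{s,k}=\rho_s-\rho_s*\nu_{s,k}$. The norm $\|h_{s,k}\|_1$ is at most the largest value of $\Psi_s$ on the comb. The two lemmas bound this value by $\kappa_s(k+r+1)2^{k/2}$. Since $r=O(L)$,
$$\sum_sm(s)\|h_{s,k}\|_1=O\big(L^2\sqrt{2^k/T}\big).\tag{6}$$

Convolution is commutative, so
$$\rho_s*\nu_{s,k}-\rho_s*\nu_{s,k+1}=h_{s,k+1}*\nu_{s,k}-h_{s,k}*\nu_{s,k+1}.$$
Summing over $k$ gives the exact identity
$$\rho_s=\rho_s*\nu_{s,K}+\sum_{k<K}\big(h_{s,k+1}*\nu_{s,k}-h_{s,k}*\nu_{s,k+1}\big).\tag{7}$$

For $0\le t_0<T$, consider the sequence $\gamma^{-t}\nu_{s,k}(t-t_0)$ on $[0,T)$, placed at one state-action pair. It is a multiple of a dictionary element. Its total mass is at most $e$, and its mass in any block is at most $e\Gamma/2^k$. Its block norm, and hence its dictionary norm, is therefore at most $e\sqrt{\Gamma/2^k}$.

It follows that, for any summable $h$ supported on the nonnegative integers, $\gamma^{-t}(h*\nu_{s,k})(t)$ has dictionary norm at most $e\|h\|_1\sqrt{\Gamma/2^k}$. Offsets $t_0\ge T$ contribute nothing on $[0,T)$. Substituting (7) into (1) and using $\sum_a\pi(a\mid s)=1$, we get
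$$\|x^\pi\|_{\mathcal D}\le eT\sqrt\Gamma\Bigg(2^{-K/2}+\sum_{k<K}2^{-k/2}\sum_sm(s)\big(\|h_{s,k+1}\|_1+\|h_{s,k}\|_1\big)\Bigg).$$
By (6), the bracket is $O(L^3/\sqrt T)$. ∎

### B.3 Proofs in Section 4.2

**Proof of Lemma 5.** For two flows on $I$, we have $\frac12\|y-x\|_I=\max_f\langle f,y-x\rangle$, where $f$ ranges over loss sequences with values in $[0,1]$. The flows with initial marginal $w$ form a polytope. By the minimax theorem,
$$\min_y\tfrac12\|y-x\|_I=\max_f\big(\langle w,V^f\rangle-\langle f,x\rangle\big)\le\max_f\langle w-\bar x_t,V^f\rangle\le\frac{H\eta}2 .$$

Take a minimizer $y$ and an epoch $k$ at which $\|y_k-x_k\|_1$ is smallest. This distance is at most $H\eta/|I|\le\eta/2$. Modify $y$ so that it follows the policy of $x$ after epoch $k$. Both flows then evolve by the same stochastic maps, so their distance cannot increase. The modification does not increase $\|y-x\|_I$, and it gives the bound at the last epoch. ∎

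**Proof of Lemma 6.** Let $\eta_0=0$. Let $\eta_{b+1}$ be the distance between $y^b$ and $x^b$ at the last epoch of $I_b$. Then $w_b$ is within $\eta_b$ of the state marginal of $x^{b-1}$ at the start of $I_b$.

We exhibit a candidate for Step 2. Among the first $B/2$ epochs of $I_b$, choose $k$ with $\|x^b_k-x^{b-1}_k\|_1\le2\delta_b/B$. Before epoch $k$, follow the policy of $x^{b-1}$. These epochs contribute at most $B\eta_b/2+\delta_b$ to the distance from $x^b$.

At epoch $k$, the state marginal is within $\eta=\eta_b+2\delta_b/B$ of $\bar x^b_k$. At least $B/2=2H$ epochs remain, and on them we use Lemma 5. The optimality of $y^b$ gives
$$\|y^b-x^b\|_{I_b}+2B\eta_{b+1}\le\frac{B\eta_b}2+\delta_b+\frac{B\eta}4+B\eta\le2B\eta_b+4\delta_b .$$
Summing over $b$ proves the lemma. ∎

**Proof of Lemma 7.** Take an optimal representation of $x$ and add $1/N$ to each coefficient. The dictionary elements sum to zero and $\|x\|_{\mathcal D}\le T$. The result is therefore a point $c^*\in\mathcal K$ with $x(c^*)=x$ and $\|c^*\|_1=\|x\|_{\mathcal D}+1$. The normalization of the dictionary gives $\sum_bz_{b,j}^2\le1/4$, and in particular $z_{b,j}\le1/2$.

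For $|\zeta|\le1/2$,
$$\max_{v>0}\big(\zeta(v-1)-(v-1-\log v)\big)=-\zeta-\log(1-\zeta)\le\zeta^2 .$$
Apply this with $v=c_j^b/c_j^{b+1}$ and $\zeta=\pm z_{b,j}$, multiply by $c_j^{b+1}$ and sum over $j$. This gives
$$\sum_jz_{b,j}|c_j^{b+1}-c_j^b|\le\mathrm{KL}(c^{b+1}\|c^b)+\langle z_b^2,c^{b+1}\rangle,\tag{8}$$
where $z_b^2$ is the entrywise square. The optimality condition in Step 4 is
$$\Big\langle\frac{g_b}{10}+z_b^2,\ c^{b+1}-c^*\Big\rangle\le\mathrm{KL}(c^*\|c^b)-\mathrm{KL}(c^*\|c^{b+1})-\mathrm{KL}(c^{b+1}\|c^b).\tag{9}$$

We have $|g_{b,j}|\le\|\phi_j\|_{I_b}$ and $\delta_{b+1}\le\sum_j\|\phi_j\|_{I_{b+1}}|c^{b+1}_j-c^b_j|$. Together with (8) and (9), these bounds give
$$
\begin{aligned}
\frac{\langle g_b,c^b-c^*\rangle+4\delta_{b+1}}{10}
&\le\frac{\langle g_b,c^{b+1}-c^*\rangle}{10}+\sum_jz_{b,j}|c_j^{b+1}-c_j^b|\\
&\le\mathrm{KL}(c^*\|c^b)-\mathrm{KL}(c^*\|c^{b+1})+\langle z_b^2,c^*\rangle .
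\end{aligned}
$$
Summing over $b$ bounds the left side of the lemma by $10\,\mathrm{KL}(c^*\|c^0)+\frac52\|c^*\|_1$. Since $c^0$ is a Bregman projection and $\|c^*\|_1\ge1$,
$$\mathrm{KL}(c^*\|c^0)\le\mathrm{KL}(c^*\|\mathbf 1/N)\le\|c^*\|_1\log\big(N(T+1)\big).$$
The lemma follows because $5/2\le10\log2$. ∎

### B.4 Proofs in Section 5

We draw the losses at random before play starts. A lower bound on the average regret then holds for some fixed sequence. For independent uniform signs $\sigma_i$, we use Khintchine's inequality $\mathsf E|\sum_i a_i\sigma_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.

**Proof of Lemma 8.** The states are $\mathbb Z/S\mathbb Z$, and $s_0=0$. Two actions, labeled $a=\pm1$, lead from $s$ to $s+1$. Two *jumps* lead to $2s$ and $2s+1$. Jumps connect any two states in exactly $\lceil\log_2S\rceil$ steps, so Lemma 1 applies with $\alpha=1$. State $0$ is a waiting state.

At epoch $t$, action $a=\pm1$ costs $(1+a\sigma_t)/2$ and each jump costs $1/2$. Every learner has expected loss $T/2$. The best policy that never jumps has loss
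$$\frac T2-\frac12\sum_s\Big|\sum_{t\equiv s\ (\mathrm{mod}\ S)}\sigma_t\Big|.$$
The expected regret is at least $\frac S2\sqrt{\lfloor T/S\rfloor/2}\ge\sqrt{ST}/4$. ∎

**Proof of Lemma 9.** Put $K=\lfloor\sqrt{S/128}\rfloor$, $w=64K$, $M=Kw$ and $h=\lfloor H/2\rfloor$. The hypotheses give $2M\le S$, $2^h\ge M$ and $T\ge\max\{M,4096Kh\}$.

*The MDP.* A state is a pair $(i,v)$ of a counter $i\in\mathbb Z/M\mathbb Z$ and a bit $v\in\{\pm1\}$. The initial state is $(0,1)$. An action has two components, which act independently.

- The counter can jump to $2i$, jump to $2i+1$, or *tick*. A tick adds one with probability $M/T$ and otherwise does nothing.
- The bit can be *kept* or *flipped*. A flip changes it with probability $1/h$.

Any state can be reached in exactly $h$ steps with probability at least $1-(1-1/h)^h\ge1/2$. By Lemma 1, the recovery time is at most $2h\le H$. Correcting the bit and then the counter takes expected time at most $2h$, which bounds the diameter. The initial state is a waiting state.

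Divide time into segments of length $h$, the last possibly shorter. Give each segment an independent uniform sign, and let $\sigma_t$ be the sign of the segment containing $t$. Keeping the bit costs $(1+\sigma_tv)/4$, and flipping costs $1$.

*The learner.* Consider a segment of length $h'\le h$ with sign $\sigma$ and initial bit $v_0$. Let $F$ be the number of attempted flips in it. The loss in this segment is at least
$$\frac{h'(1+\sigma v_0)}4+\frac F2-\frac h2\,\mathbf 1\{\text{the bit changes}\}.$$
The sign is independent of $v_0$, and the bit changes with probability at most $\mathsf EF/h$. The learner's total expected loss is therefore at least $T/4$.

*The comparator.* Split the counter values into $K$ zones $[zw,(z+1)w)$, $0\le z<K$. Given $\chi\in\{\pm1\}^K$, consider the stationary policy that always ticks, and flips exactly when its bit differs from the value $\chi_z$ of its current zone $z$.

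The expected number of zone changes is at most $M/w=K$. There is a zone change between any two successful flips. The expected number of attempted flips is thus at most $h(K+1)\le2Kh$. Let $p_t(z)$ be the probability of zone $z$ at epoch $t$, which does not depend on $\chi$. The loss of the policy is at most
$$\frac T4+\frac14\sum_z\chi_z\sum_t\sigma_tp_t(z)+2Kh .$$

The number of increments before epoch $t$ has mean $tM/T$ and variance at most $M=(w/8)^2$. By Chebyshev's inequality, $p_t(z)\ge3/4$ whenever
$$(z+\tfrac14)T/K\le t<(z+\tfrac34)T/K.$$
This interval contains at least $T/(2Kh)-2\ge T/(4Kh)$ full segments. Khintchine's inequality gives
$$\mathsf E\Big|\sum_t\sigma_tp_t(z)\Big|\ge\frac{3h}4\sqrt{\frac T{8Kh}}\ge\frac14\sqrt{\frac{hT}K}.$$
Choosing each $\chi_z$ in hindsight, the expected regret is at least
$$\frac{\sqrt{KhT}}{16}-2Kh\ge\frac{\sqrt{KhT}}{32}=\Omega\big(S^{1/4}\sqrt{HT}\big).\qquad∎$$

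## Appendix C: Special Classes of MDPs

### C.1 Recovery Time, Mixing and Diameter

The diameter $D$ is the largest, over pairs of distinct states, of the smallest expected travel time from one to the other. An MDP is communicating if $D<\infty$.

**Proposition 1.** The recovery time is:

1. at most $\tau+1$ if every stationary policy contracts $\ell_1$ distances between state distributions by a factor $e^{-1/\tau}$;
2. finite in every communicating MDP, and at most $S^2$ if the transitions are also deterministic;
3. at most $40D\min\{D,S\}$ in a communicating MDP with a waiting state.

*Proof.* For part 1, run the same optimal Markov policy from both states. The expected losses differ by at most $\sum_{k\ge0}e^{-k/\tau}\le\tau+1$.

For part 2, we use Schwarz's (1970) extension of Wielandt's bound. In a strongly connected digraph on $S$ vertices, if $n\ge(S-1)^2+1$, there is a walk of length $n$ from $s$ to $s'$ whenever the cyclic class of $s'$ is $n$ steps after that of $s$. Each $\mathcal S_t$ lies in the class $t$ steps after that of $s_0$. Lemma 1 therefore applies with $n=S^2$ and some $\alpha>0$. For deterministic transitions, $\alpha=1$.

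For part 3, we first use the timing argument of Chandrasekaran and Tewari (2023). Put $k=\lfloor2D\rfloor$. The waiting state can be reached within $k$ steps with probability at least $1/2$. From there, any other given state can be reached in exactly $j$ steps with probability at least $1/(4D)$, for some $j\le k$. Leaving the waiting state $j$ steps before the deadline satisfies Lemma 1 with $n=2k$ and $\alpha=1/(8D)$. This gives the bound $32D^2$.

For the other bound, let a target follow an optimal Markov policy from $s'$. A pursuer starts at $s$, moves independently until they meet, and then follows the same policy. The expected meeting time bounds $V^f(s)-V^f(s')$.

Now put $k=\lceil4D\rceil$. In an attempt of $2k$ steps, the pursuer travels to the waiting state, waits for a uniform time in $\{0,\dots,2k-1\}$, and travels to a uniformly chosen state. Given the chosen state, the total travel time is at most $k$ with probability at least $1/2$. Hence each pair of a destination and an arrival time in $[k,2k)$ has probability at least $1/(4kS)$. These events are disjoint, so the attempt meets the target with probability at least $1/(4S)$. The expected meeting time is at most $8kS\le40DS$. ∎

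Part 3 and Theorem 1, together with Lemmas 8 and 9, give the first row of the table in Section 1.2.

Without a waiting state, the diameter does not control the regret. Take states $\{0,1\}$, with $s_0=0$, and two actions. The first always changes the state, so $D=1$. The second changes it with probability $1-1/T$. Call $s_t+t\bmod2$ the phase. Always using the first action keeps the phase at $0$. Always using the second gives phase $1$ with probability at least $0.3$ for $t\ge T/2$.

Let the losses vanish except in the last $n=\lfloor T/10\rfloor$ epochs, during which one uniformly chosen phase costs $1$. The phase changes during these epochs with probability at most $0.1$, so every learner pays at least $0.45n$ in expectation. The better of the two policies pays at most $0.35n$ on average. The regret is linear in $T$.

### C.2 Deterministic Transitions

Here, as in Chandrasekaran and Tewari (2023), the comparators are deterministic stationary policies.

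**Theorem 4.** For deterministic communicating MDPs, a polynomial-time policy has regret $O(LS\sqrt T)$. For $S\ge5$ and $T\ge S^2$, there is such an MDP with two actions on which every learner has worst-case regret $\Omega(S\sqrt T)$.

*Proof.* For the upper bound, we may assume $T\ge4S^2$. Run Algorithm 1 with $H=S^2$. Use the dictionary of normalized, signed indicators of arithmetic progressions in $[0,T)$, each placed at one state-action pair.

A deterministic policy follows a path of at most $S$ steps and then a cycle of length $p\le S$. Its flow is a sum of at most $S$ coordinate vectors and $p$ progressions with difference $p$. Each progression has at most $2T/p$ points, and at most $2B/p$ in any block. Its block norm is therefore at most $2\sqrt{BT}/p$. Thus $\|x^\pi\|_{\mathcal D}\le S+4S\sqrt T$, and (2) gives the claim.

For the lower bound, take states $0,\dots,S-1$ with $s_0=0$. Each state below $S-1$ leads to the next. From $S-1$, the action *long* leads to $0$ and the action *short* leads to $1$. If $k_t$ counts the short moves before epoch $t$, then $s_t\equiv t+k_t\pmod S$. The policy that always moves long has $k_t=0$. The policy that always moves short has $k_t=\lfloor(t-1)/(S-1)\rfloor$ for $t\ge1$.

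Put $d=\lfloor S/5\rfloor$. Call a *window* a maximal interval on which the second policy has $k_t\bmod S\in[2d,3d)$. Each window has length $d(S-1)$. We use the first $\lfloor T/(S(S-1))\rfloor$ windows, all of which fit in the horizon. Losses vanish outside them. In each window, an independent fair coin favors one of the two policies. The current state of that policy costs $0$, and all other states cost $1$.

Short moves are at least $S-1$ epochs apart. During a window, the learner's count therefore increases by at most $d$. The circular distance modulo $S$ between $0$ and $[2d,3d)$ is at least $2d$. So the learner's state at the start of a window, which is independent of the coin, puts one of the two policies out of reach for the whole window.

The learner's expected loss is thus at least half the total length of the windows. By Khintchine's inequality, the better policy improves on this by an expected amount of at least
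$$\frac{d(S-1)}2\sqrt{\frac12\Big\lfloor\frac T{S(S-1)}\Big\rfloor}=\Omega\big(S\sqrt T\big).\qquad∎$$
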